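# Overconfidence of variational inference for Besov priors in the Darcy flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the mean-field variational posterior of a non-linear inverse problem has the same size as the posterior it approximates. We consider the Darcy flow problem in dimension $d\ge2$ with rescaled $B^\alpha_{pp}$-Besov priors, where $1\le p\le2$ and $\alpha>4d+8$. The variational set is either the $p$-exponential mean-field family or the family of all product laws of the wavelet coefficients. When the stagnation points of the flow are nondegenerate, we prove that the $L^2$-radius of the variational posterior has order $N^{-\alpha/(2\alpha+2+d)}$, up to a factor $\sqrt{\log N}$ in the plane. The true posterior is wider by a power of $N$, and for $p=2$ we find this power exactly. At every such truth, variational credible balls have coverage and true posterior probability tending to zero, even after inflation by a power of $N$. This happens although the variational posterior attains the optimal prediction rate.

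## 1. Introduction

A main reason to treat an inverse problem for a partial differential equation (PDE) by Bayesian methods is that the spread of the posterior supplies an error bar. Sampling from the posterior requires many PDE solves, so the posterior is often replaced by its Kullback–Leibler (KL) projection $\hat Q$ onto a set of product measures. The error bar is then read from $\hat Q$.

Zu, Jia and Wang [23] studied this procedure for Besov priors and independent wavelet coefficients. For the Darcy flow problem they showed that $\hat Q$ recovers the pressure at the minimax rate, up to a logarithm. Such a theorem bounds the distance from $\hat Q$ to the truth from above. It does not say whether $\hat Q$ is as wide as the true posterior, or as wide as its own error.

In this paper, we show that it is neither. Let $\Lambda=N^{1/(2\alpha+2+d)}$ be the resolution to which the prior is tuned. Our results on $L^2$-distances are as follows.

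| Quantity | Order |
|---|---|
| Radius of $\hat Q$ | $\Lambda^{-\alpha}$, up to $\sqrt{\log N}$ if $d=2$ |
| Radius of the true posterior | at least $\Lambda^{-\alpha+e_p}$, and exactly this if $p=2$ |
| Error of the mean of $\hat Q$, at every truth | at least $\Lambda^{-\alpha+e_1}$ |

The exponents are
$$e_q=\frac{q\alpha-2d-2}{q(2\alpha+d+3)-2d+2}\in\Big(0,\frac12\Big),\qquad 1\le q\le2. \tag{1.1}$$

The cause is geometric. A typical normalized wavelet of frequency $R$ changes the pressure by $R^{-1}$. A function that oscillates at frequency $R$ only across the streamlines changes it by $R^{-2}$. Such a function is a coherent sum of many wavelets, and a product measure chooses its variances from the first figure. There are only about $R^{d-1}$ of these weak directions, but they outweigh the whole variance of $\hat Q$.

### Related work

Posterior contraction for the Darcy flow problem was proved in [9] for Gaussian priors and in [2] for Laplace priors. The variational results [22, 23] build on the general theory of [21]. All of these give upper bounds for this problem. Two-sided rates for Laplace priors are known in the white noise model [7], where the posterior is already a product measure.

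It is well known that mean-field approximations are too narrow. For a Gaussian target their variances are the reciprocals of the diagonal entries of the precision matrix; see [13, 16] for consequences. In regular parametric models the loss is a constant factor [10, 20], which a constant inflation removes. In nonparametric regression, spectral variational approximations can have valid coverage [15]. To our knowledge, the size of a mean-field posterior has not been determined before in a non-linear PDE inverse problem.

The role of the streamlines goes back to Richter [18]. Nickl and Paternain [14] used them to show that the efficient information for many linear functionals vanishes. Liu, Chang and Hu [12] found minimax rates for such functionals. They also describe work of Reiß and Wang on the minimax $L^2$-rate near a constant conductivity. These minimax bounds concern least favourable truths, whereas a failure of coverage at a given truth needs a bound at that truth. Positive coverage results for certain functionals under the true posterior are in [3].

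Our proofs borrow the use of inequality (6.3) for $p$-exponential measures from [1], the test-function approach to stability from [4], and square-root summability from [19]. The transfer of exponential posterior bounds to $\hat Q$ follows [17, 21].

### Organization

Section 2 fixes the model. Section 3 gives the sizes of the two posteriors, and Section 4 treats coverage. Section 5 lists limitations. The theorems are proved in Section 6, using a concentration result proved in Section 7.

### Basic notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, $D(\cdot\|\cdot)$ for the KL divergence, and $Q\varphi=\int\varphi\,dQ$. Constants, including those in $\lesssim$ and $\simeq$, may depend on the model and the truth. They do not depend on $N$, on a wavelet index or on a frequency. The law of the data is $P_0$, and "w.h.p." means with $P_0$-probability tending to one. For fixed $\gamma\in(0,1)$, $\operatorname{rad}_\gamma(Q)$ is the infimum of the radii of all $L^2$-balls of $Q$-mass at least $\gamma$.

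## 2. Statistical setting for the Darcy flow problem

### 2.1. Forward map and variational posterior

Let $\mathcal X\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, normalized to have unit volume. Let $g$ be smooth and strictly positive on $\overline{\mathcal X}$. The link function $\Phi:\mathbb R\to(K_{\min},\infty)$, with $K_{\min}>0$, is smooth, satisfies $\Phi'>0$, and has bounded derivatives of all positive orders. The forward map $\mathcal G(\theta)=u_\theta$ is defined by
$$\nabla\cdot(\Phi(\theta)\nabla u_\theta)=g\ \text{ in }\mathcal X,\qquad u_\theta=0\ \text{ on }\partial\mathcal X .$$

Throughout the paper,
$$1\le p\le2,\qquad\alpha>4d+8,$$
and the truth $\theta_0\in B^\alpha_{pp}$ is supported in a compact set $K\subset\mathcal X$ with nonempty interior. Put $f_0=\Phi(\theta_0)$ and $u_0=u_{\theta_0}$. We observe $(X_j,Y_j)_{j\le N}$, where $Y_j=u_0(X_j)+\xi_j$. The $X_j$ are uniform on $\mathcal X$, the $\xi_j$ are standard normal, and all are independent. For a prior $\Pi$, the true posterior is $d\Pi_D=Z^{-1}e^{\ell_N}d\Pi$, with
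$$\ell_N(\theta)=\sum_{j\le N}\Big[\xi_j(u_\theta-u_0)(X_j)-\tfrac12(u_\theta-u_0)^2(X_j)\Big].$$
The variational posterior $\hat Q$ is any minimizer of $D(Q\|\Pi_D)$ over a variational set $\mathcal Q$. Its mean is denoted by $\bar\theta$.

### 2.2. Besov-type priors and mean-field sets

Take an orthonormal Daubechies basis of regularity larger than $\alpha+1$. Let $\psi_i$, with $i=(l,r)$, $l\ge-1$ and $r\in\mathcal R_l$, be its elements whose supports meet $K$. Then $|\mathcal R_l|\simeq2^{ld}$. The letter $l$ always denotes the level of $i$, and $h_i=\langle h,\psi_i\rangle$.

We dilate the basis by a fixed dyadic factor so that all $\psi_i$ are supported in a compact set $K'\subset\mathcal X$. We fix $\chi\in C_c^\infty(\mathcal X)$ equal to one near $K'$. With this convention the cut-off in the prior of [23] has no effect. Set
$$\varepsilon_N=\Lambda^{-\alpha-1},\qquad n=N\varepsilon_N^2=\Lambda^d,\qquad a=\alpha+\frac d2-\frac dp,\qquad\sigma_l=n^{-1/p}2^{-la}.$$
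The rescaled Besov prior $\Pi$ of [23] makes the coefficients of $\theta=\sum_i\theta_i\psi_i$ independent, with densities proportional to $e^{-V_i}$, where
$$V_i(t)=\frac{|t|^p}{p\sigma_l^p},\qquad V(h)=\sum_iV_i(h_i).$$

We use two variational sets from [23]. The set $\mathcal Q_{MF}$ contains all product laws of the coefficients. Its subset $\mathcal Q_E$ contains the products of $p$-exponential laws with arbitrary locations and nonnegative scales. Both sets are weakly closed in the coefficient space, and the KL divergence has compact sublevel sets, so minimizers exist. All results hold for both $\mathcal Q=\mathcal Q_E$ and $\mathcal Q=\mathcal Q_{MF}$.

## 3. Posterior size theorems

### 3.1. Condition for the flow

**Condition 3.1 (Nondegeneracy).** The Hessian of $u_0$ is invertible at every stagnation point, that is, at every point of $K'$ where $\nabla u_0=0$.

For example, this holds when $\mathcal X$ is a ball, $g=1$ and $\theta_0$ is radial, since then $\nabla u_0=x/(df_0)$. In particular it holds there for the homogeneous medium $\theta_0=0$.

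Put $\lambda_N=\sqrt{\log N}$ if $d=2$ and there is a stagnation point, and $\lambda_N=1$ otherwise. Define
$$\delta_N=\Lambda^{-\alpha},\qquad\omega_{N,q}=\delta_N\Lambda^{e_q}.$$

### 3.2. Results for the variational posterior

**Theorem 3.2.** Suppose Condition 3.1 holds. Then $\operatorname{rad}_\gamma(\hat Q)\gtrsim\delta_N$ w.h.p., and
$$(1-\gamma)\operatorname{rad}_\gamma(\hat Q)^2\le\hat Q\|\theta-\bar\theta\|^2=O_{P_0}(\lambda_N^2\delta_N^2).$$

The order $\delta_N$ does not depend on $p$, and it does not change when arbitrary marginals are allowed.

### 3.3. Results for the true posterior

**Theorem 3.3.**

(i) There is $c>0$ such that, in $P_0$-probability,
$$\sup\{\Pi_D(U):\operatorname{diam}U\le c\,\omega_{N,p}\}\to0 .$$

(ii) If $p=2$ and Condition 3.1 holds, then $\operatorname{rad}_\gamma(\Pi_D)\simeq\omega_{N,2}$ w.h.p.

For the Gaussian prior, the ratio $\operatorname{rad}_\gamma(\Pi_D)/\operatorname{rad}_\gamma(\hat Q)$ therefore has, up to the factor $\lambda_N$, the order
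$$N^{\frac{\alpha-d-1}{(2\alpha+4)(2\alpha+2+d)}}.$$
Every $e_q$ tends to $1/2$ as $\alpha\to\infty$, so for smooth priors the loss is close to the square root of the resolution.

**Remark 3.4.** Ill-posedness alone does not produce this loss. Suppose $p=2$ and the forward map is linear with $\|\mathcal Gh\|\simeq\|h\|_{H^{-1}}$. Then the posterior precision is comparable to its diagonal, so the two total variances agree up to constants.

## 4. Coverage of variational credible sets

A narrow credible set could still contain a favourable truth. The next result shows that no truth is favourable, not even the centre of the prior. It does not need Condition 3.1.

**Theorem 4.1.** For every $\theta_0$ as in Section 2, $\|\bar\theta-\theta_0\|\gtrsim\omega_{N,1}$ w.h.p.

**Corollary 4.2.** Suppose Condition 3.1 holds, and let $e<e_1$. Let $C_N$ be data-dependent sets such that, w.h.p., $\hat Q(C_N)\ge\gamma$ and $\operatorname{diam}C_N\le\Lambda^e\delta_N$. Then
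$$P_0(\theta_0\in C_N)\to0,\qquad\Pi_D(C_N)\to0\ \text{ in }P_0\text{-probability}.$$
In particular, both limits hold for the $\gamma$-credible ball of $\hat Q$ centred at $\bar\theta$, with its radius multiplied by $\Lambda^e$ for any $0\le e<e_1$.

**Remark 4.3.** The prediction loss gives no warning. Proposition 6.4 below shows that $\hat Q\|u_\theta-u_0\|^2\lesssim\varepsilon_N^2$ w.h.p.

## 5. Conclusion

### 5.1. Summary of findings

In the Darcy flow problem, independence of the wavelet coefficients preserves the optimal prediction rate but changes the order of the reported uncertainty. Neither richer marginals nor a logarithmic inflation repairs the credible balls.

### 5.2. Limitations and future directions

1. *Regularity.* We use $\alpha>4d+8$ to control the non-linear terms. This is stronger than the assumption in [23].
2. *Sharpness.* For $p<2$ we only bound the radius of the true posterior from below. We do not claim that $\lambda_N$, or the exponent in Theorem 4.1, is sharp.
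3. *Other variational sets.* The proof suggests retaining correlations along the streamlines. We have not analysed such families.

## 6. Proofs of results for the Darcy flow problem

Parameters $\theta$ are wavelet series in the $\psi_i$. Write $w=\theta-\theta_0$, $\bar w=\bar\theta-\theta_0$, $\nu_l=2^l/\Lambda$ and $\sigma_*=\Lambda/\sqrt N$. Then $\sigma_l=\sigma_*\nu_l^{-a}$ and $n\sigma_*^2=\delta_N^2$. We use the standard wavelet estimates
$$\|h\|_{H^t}^2\simeq\sum_i2^{2lt}h_i^2,\qquad\|h\|_{C^t}\lesssim\sum_l2^{l(t+d/2)}\max_r|h_{lr}|.$$
Put
$$b=\alpha-\frac{d+1}2,\qquad\beta=\alpha-d-1,\qquad\|h\|_\circ=\sup_i2^{lb}|h_i| .$$
Since $a-b\ge1/2$, we have $\|\theta_0\|_\circ<\infty$. Moreover $\|h\|_{C^{\beta+1/4}}\lesssim\|h\|_\circ$, so $f_0,u_0\in C^{12}$. The symbol $P(\theta)$ stands for a bound of the form $C(1+\|\theta\|_{C^1})^C$.

### 6.1. Estimates for the forward map

Let $L_f=\nabla\cdot(f\nabla\,\cdot)$ with Dirichlet conditions, and let $L=L_{f_0}$. Define
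$$v=\chi\Phi'(\theta_0)\nabla u_0,\qquad Th=\nabla\cdot(hv),\qquad T^*=-v\cdot\nabla,\qquad A=-L^{-1}T .$$
The operator $A$ is bounded on $L^2$. On functions supported in $K'$ it is the derivative of $\mathcal G$ at $\theta_0$.

**Lemma 6.1.** For $\theta,\theta',h$ supported in $K'$, the following hold.

(a) $\sup_\theta\|u_\theta\|_\infty<\infty$. The map $\mathcal G:C^1\to C^0$ is smooth, and its first three derivatives at $\theta$ have norm at most $P(\theta)$.

(b) $\|u_\theta-u_{\theta'}\|\le P(\theta)P(\theta')\|\theta-\theta'\|_{H^{-1}}$.

(c) $\|h\|^2\lesssim\|Ah\|\,\|h\|_{H^2}$. If $\|\theta\|_\circ\le M$, then $\|w\|\le C_M\|u_\theta-u_0\|^{\beta/(\beta+2)}$.

*Proof.* (a) The uniform bound is the weak maximum principle [8, Theorem 8.16], which uses only the lower bound on $f=\Phi(\theta)$.

Fix $q>d$ and write $L_fu=y$ as $\Delta u=(y-\nabla f\cdot\nabla u)/f$. Start from the energy estimate, and apply the $W^{2,r}$ estimates for the Dirichlet Laplacian and Sobolev embedding finitely often. This bounds $L_f^{-1}:L^2\to H^2$ and $L_f^{-1}:L^q\to W^{2,q}$ by $P(\theta)$.

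The derivatives of $f\mapsto L_f^{-1}g$ are sums of terms $\pm L_f^{-1}L_{h_1}L_f^{-1}\cdots L_{h_k}L_f^{-1}g$. Since $\|L_h\|_{W^{2,q}\to L^q}\lesssim\|h\|_{C^1}$, the chain rule gives (a).

(b) With $f'=\Phi(\theta')$,
$$\langle u_\theta-u_{\theta'},y\rangle=\int(f-f')\,\nabla u_{\theta'}\cdot\nabla L_f^{-1}y .$$
Here $f-f'=(\theta-\theta')\chi\int_0^1\Phi'(t\theta+(1-t)\theta')\,dt$. Functions in $W^{1,q}$ are multipliers of $H^1$. Hence the factor multiplying $\theta-\theta'$ has $H^1$-norm at most $P(\theta)P(\theta')\|y\|$.

(c) For compactly supported $\phi$, integration by parts gives
$$\langle\phi,\nabla\cdot(\phi f_0\nabla u_0)\rangle=\tfrac12\int g\phi^2 .$$
For $\phi=h\Phi'(\theta_0)/f_0$ the left side is $-\langle L\phi,Ah\rangle$, which proves the first claim. For $\phi=(f-f_0)/f_0$ it is $-\langle L_f\phi,u_\theta-u_0\rangle$. This $\phi$ is bounded in $H^\beta$, so $\|\phi\|_{H^2}\le C_M\|\phi\|^{1-2/\beta}$. Also $\|w\|\le C_M\|\phi\|$, and the second claim follows. ∎

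The next lemma describes single wavelets. Choose $x_i\in\operatorname{supp}\psi_i$, and put
$$\rho_i=|v(x_i)|+2^{-l},\qquad I_i=N\|A\psi_i\|^2 .$$

**Lemma 6.2.** We have $\|A\psi_i\|\gtrsim2^{-l}\rho_i$. For each $l\ge0$ and $y\in L^2$,
$$\sum_{r\in\mathcal R_l}\frac{\langle A\psi_{lr},y\rangle^2}{\|A\psi_{lr}\|^2}\lesssim\|y\|^2 .$$

*Proof.* Lemma 6.1(c) gives $\|A\psi_i\|\gtrsim2^{-2l}$. If $v(x_i)\ne0$, let $\phi$ be the derivative of $\psi_i$ in the unit direction of $v(x_i)$. Then $\|\phi\|\gtrsim2^l$ by Poincaré's inequality along lines, and $\|L\phi\|\lesssim2^{3l}$. Freezing $v$ at $x_i$ gives
$$\langle A\psi_i,L\phi\rangle=\int\psi_i\,v\cdot\nabla\phi=-|v(x_i)|\,\|\phi\|^2+O(2^l).$$
Thus $2^{-l}|v(x_i)|\lesssim\|A\psi_i\|+2^{-2l}$, which proves the first claim.

For the second, extend $z=L^{-1}y$ to $H^2(\mathbb R^d)$. Let $U_i$ be a ball of radius $\simeq2^{-l}$ containing $\operatorname{supp}\psi_i$, and let $c_i$ be the mean of $\nabla z$ on $U_i$. Then
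$$|\langle A\psi_i,y\rangle|\le\Big|\int\psi_i\,v\cdot(\nabla z-c_i)\Big|+\Big|\int\psi_i\,v\cdot c_i\Big|\lesssim(2^{-l}\rho_i+2^{-2l})\|z\|_{H^2(U_i)} .$$
The first term is bounded by Poincaré's inequality, and the second by the orthogonality of $\psi_i$ to affine functions. Divide by $\|A\psi_i\|$, square, and sum, using the bounded overlap of the $U_i$. ∎

We now construct the directions that a product measure misses.

**Lemma 6.3.** For all large $R$ there is a space $E_R$ of finite linear combinations of the $\psi_i$, with $\dim E_R\simeq R^{d-1}$, such that for $h\in E_R$ and $y\in L^2$,
$$\|h\|_{H^{\alpha+1}}\lesssim R^{\alpha+1}\|h\|,\qquad|\langle Ah,Ay\rangle|\lesssim R^{-4}\|h\|\,\|y\|, \tag{6.1}$$
$$\|Ah\|\simeq R^{-2}\|h\|,\qquad V(h)\lesssim n(R^\alpha\|h\|)^p. \tag{6.2}$$

*Proof.* Since $g>0$, the field $v$ is nonzero at some interior point of $K$. Near that point take $C^8$ flow-box coordinates $(\varphi_0,\varphi)\in\mathbb R\times\mathbb R^{d-1}$, so that $v\cdot\nabla\varphi=0$. Fix a smooth cut-off $\chi_0$ supported in this chart and in $K$. Normalize the coordinates so that the image of $\{\chi_0=1\}$ contains a neighbourhood of $[0,1]^d$.

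Let $\varphi^R$ be the mollification of $\varphi$ at scale $1/R$. Near $\operatorname{supp}\chi_0$,
$$\|\varphi^R-\varphi\|_{C^7}\lesssim R^{-1},\qquad\|\varphi^R\|_{C^k}\le C_kR^{k-1}\quad(k\ge1).$$
So $(\varphi_0,\varphi^R)$ is a chart with uniform $C^7$ bounds, and $R\,v\cdot\nabla\varphi^R$ is bounded in $C^6$.

Let $\mathcal T_R$ be the space of real trigonometric polynomials on $\mathbb R^{d-1}/\mathbb Z^{d-1}$ with frequencies of modulus in $[R,2R]$. For $F\in\mathcal T_R$ put $h=\chi_0F(\varphi^R)$. Then $\|h\|\simeq\|F\|$. The chain rule and interpolation give $\|h\|_{H^t}\le C_tR^t\|h\|$ for all $t\ge0$.

Both $Th$ and $T^*Th$ are sums of boundedly many terms $\kappa\,\tilde F(\varphi^R)$. In each term, $\kappa$ is supported in $\operatorname{supp}\chi_0$ and bounded in $C^4$, while $\tilde F\in\mathcal T_R$ and $\|\tilde F\|\lesssim\|h\|$. Write $\tilde F=\Delta^2F_1$ with $\|F_1\|\lesssim R^{-4}\|h\|$. Passing to the chart and integrating by parts four times gives
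$$|\langle Th,\phi\rangle|+|\langle T^*Th,\phi\rangle|\lesssim R^{-4}\|h\|\,\|\phi\|_{H^4}.$$
Since $L^{-2}:L^2\to H^4$ is bounded, $z=L^{-2}Th$ satisfies $\|z\|\lesssim R^{-4}\|h\|$.

For $y\in C_c^\infty(\mathcal X)$ put $\phi=L^{-2}y$. The function $T\phi$ has compact support, so
$$\langle Ah,Ay\rangle=\langle z,TL^2\phi\rangle=\langle T^*Th,\phi\rangle+\langle z,[T,L^2]\phi\rangle .$$
The commutator is a differential operator of order four with bounded coefficients. By density this proves (6.1) for these $h$.

The functions $h$ form a finite-dimensional space, and their wavelet series converge in $H^{\alpha+1}$. Truncating at a sufficiently high level therefore gives a space $E_R$ of the same dimension on which (6.1) still holds.

Taking $y=h$ bounds $\|Ah\|$ from above, and Lemma 6.1(c) bounds it from below. Finally, Hölder's inequality at each level and (6.1) give
$$V(h)\lesssim n\|h\|^p\sum_l2^{lp\alpha}\min\{1,(R2^{-l})^{p(\alpha+1)}\}\lesssim n(R^\alpha\|h\|)^p .\qquad∎$$

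### 6.2. Localization and expansion of the likelihood

We use two standard inequalities. For $1\le p\le2$,
$$|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p. \tag{6.3}$$
For probability measures $Q,Q'$, the entropy inequality and its special case for sets read
$$Q\varphi\le D(Q\|Q')+\log Q'e^\varphi,\qquad Q(U)\log\frac1{Q'(U)}\le D(Q\|Q')+\log2. \tag{6.4}$$

Given the data, $\ell_N$ is bounded by Lemma 6.1(a). Thus $\hat Q$ minimizes
$$\mathcal F(Q)=D(Q\|\Pi)-Q\ell_N=D(Q\|\Pi_D)-\log Z .$$
Let $W_i(t)$ be the $\hat Q$-average of $\ell_N$ with the $i$-th coefficient frozen at $t$. If only the $i$-th factor $q$ of $\hat Q$ is varied, then
$$\mathcal F=D(q\|\hat q_i)+\text{const},\qquad\hat q_i\propto e^{-V_i+W_i}. \tag{6.5}$$
So for $\mathcal Q=\mathcal Q_{MF}$ the $i$-th marginal of $\hat Q$ is $\hat q_i$.

Put $t_l=(\Lambda\vee2^l)^{-b}$ and $\zeta=\Lambda^{d+2-\alpha}$. The next proposition is proved in Section 7.

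**Proposition 6.4.** There is $M$ such that the following hold w.h.p.

(a) The convex set $B=\{\|w\|_\circ\le M,\ \|w\|\le M\Lambda^{-b}\}$ satisfies $\Pi_D(B^c)\le e^{-n}$.

(b) $\hat Q|w_i|^k\le C_kt_l^k$ for all $i$ and $k\ge1$. For $\mathcal Q_{MF}$, also $\hat Q[w_i^2\mathbf 1\{|w_i|>Mt_l\}]\lesssim e^{-n}t_l^2$.

(c) $D(\hat Q\|\Pi)+N\hat Q\|u_\theta-u_0\|^2\lesssim n$.

On $B$ we have $|w_i|\le Mt_l$, hence $\|w\|_{C^1}\lesssim\zeta$. By (b), $\max_r|w_{lr}|$ has $L^k(\hat Q)$-norm $O(2^{l/2}t_l)$ for $k\ge2d$. So (b) and the wavelet estimates give
$$\hat Q\|w\|_{C^1}^k\le C_k\zeta^k,\qquad\hat Q\|w\|_{H^{d+2}}\lesssim\Lambda^{2d+5/2-\alpha}. \tag{6.6}$$
By (c) and Taylor's formula,
$$N\|A\bar w\|^2\lesssim n+N\zeta^4\lesssim n. \tag{6.7}$$

Write $\partial_h$ for the derivative in the direction $h$, and $\partial_i=\partial_{\psi_i}$. Define the score and a scaled norm by
$$S(h)=\partial_h\ell_N(\theta_0)=\sum_j\xi_j(Ah)(X_j),\qquad|h|_\Lambda=\|h\|+\Lambda^{-d-2}\|h\|_{H^{d+2}} .$$
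Sobolev embedding and scaling give $\|h\|_{C^1}\lesssim\Lambda^{1+d/2}|h|_\Lambda$.

**Lemma 6.5.** W.h.p., for all wavelet series $\theta,h,k\in H^{d+2}$,
$$|\partial_h\partial_k\ell_N(\theta)+N\langle Ah,Ak\rangle|\le NP(\theta)\|w\|_{C^1}\|h\|_{C^1}\|k\|_{C^1}+\sqrt N\log N\,\|h\|_{H^{d+2}}\|k\|_{H^{d+2}}, \tag{6.8}$$
$$\big|\partial_h^2\ell_N(\theta)+N\|Ah\|^2\big|\le P(\theta)\big(1+\|w\|_{C^1}/\zeta\big)N\Lambda^{-2d-4}|h|_\Lambda^2, \tag{6.9}$$
$$\big|\hat Q\partial_h\ell_N-S(h)+N\langle Ah,A\bar w\rangle\big|\lesssim\sqrt N\Lambda^{-d-2}|h|_\Lambda. \tag{6.10}$$

*Proof.* W.h.p. $\sum_j|\xi_j|\le N$. Then the third derivative of $\ell_N$ on $C^1$ is at most $NP(\theta)$, by Lemma 6.1(a). So it suffices to prove (6.8) at $\theta_0$.

Let $i,i'$ have levels $l,l'$. The variable $Z_{ii'}=\partial_i\partial_{i'}\ell_N(\theta_0)+N\langle A\psi_i,A\psi_{i'}\rangle$ is a centred i.i.d. sum with variance $O(N2^{(l+l')(d+2)})$. Hence
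$$P_0\sum_{i,i'}2^{-2(l+l')(d+2)}Z_{ii'}^2\lesssim N .$$
Markov's inequality and Cauchy–Schwarz give (6.8).

Since $\alpha>4d+8$, both $\zeta\Lambda^{d+2}$ and $N^{-1/2}\Lambda^{2d+4}\log N$ are $O(\Lambda^{-2d-4})$. This gives (6.9).

For (6.10), integrate (6.8) along the segment from $\theta_0$ to $\theta$ and apply (6.6). The resulting bound is a constant times
$$\sqrt N\big(\Lambda^{3d+6-\alpha}+\Lambda^{3d+9/2-\alpha}\log N\big)|h|_\Lambda\lesssim\sqrt N\Lambda^{-d-2}|h|_\Lambda .\qquad∎$$

In the rest of this section we work on the events of Proposition 6.4 and Lemma 6.5.

### 6.3. Size of the variational posterior

*Proof of Theorem 3.2.*

**(i) Lower bound.** Choose $l$ with $2^l\simeq\Lambda$, and let $m=|\mathcal R_l|\simeq n$. The joint prior density of the $m$ coefficients at this level is at most $(C/\sigma_l)^m$. So a ball of radius $\epsilon\delta_N$ has prior mass at most
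$$\big(C\epsilon\delta_N/(\sqrt m\,\sigma_l)\big)^m\le(C'\epsilon)^m .$$
By (6.4) and Proposition 6.4(c), its $\hat Q$-mass is less than $\gamma$ when $\epsilon$ is small.

**(ii) Stationarity equations.** Both variational sets are invariant under the maps $\theta_i\mapsto\theta_i+t$ and $\theta_i\mapsto\theta_i+t(\theta_i-\bar\theta_i)$, $|t|<1$. The first preserves the entropy of the $i$-th marginal, and the second adds $\log(1+t)$ to it. The marginals have densities, and (6.6) justifies differentiation under the integral. Differentiating $\mathcal F$ at $t=0$ gives
$$G_i:=\hat QV_i'(\theta_i)=\hat Q\,\partial_i\ell_N, \tag{6.11}$$
$$\operatorname{Cov}_{\hat Q}(\theta_i,V_i'(\theta_i))-\hat Q[(\theta_i-\bar\theta_i)\partial_i\ell_N]=1 .$$

Let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $\bar\theta_i$. By independence, $\hat Q[(\theta_i-\bar\theta_i)\partial_i\ell_N(\theta^{(i)})]=0$. Subtract this term and apply (6.9) on the segment from $\theta^{(i)}$ to $\theta$. The largest $C^1$-distance from this segment to $\theta_0$ is $O(\zeta)$ in every $L^k(\hat Q)$. Moreover $|\psi_i|_\Lambda\lesssim(1\vee\nu_l)^{d+2}$, so
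$$N\Lambda^{-2d-4}|\psi_i|_\Lambda^2\,t_l^2\lesssim N\Lambda^{-2d-4-2b}=\Lambda^{-1}. \tag{6.12}$$
With $s_i^2=\operatorname{Var}_{\hat Q}\theta_i$, we obtain, uniformly in $i$,
$$I_is_i^2+\operatorname{Cov}_{\hat Q}(\theta_i,V_i'(\theta_i))=1+O(\Lambda^{-1}). \tag{6.13}$$
Both terms are nonnegative, because $V_i'$ is nondecreasing. So each is at most $2$ for large $N$.

**(iii) Low levels.** Under Condition 3.1 there are finitely many stagnation points. On $K'$, $|v|$ is at least a constant times the distance to them, or at least a constant if there are none. Hence $\sum_r\rho_{lr}^{-2}\lesssim\lambda_N^22^{ld}$ for $2^l\le\Lambda$. Lemma 6.2 and (6.13) give
$$\sum_{\nu_l\le1}\sum_rs_{lr}^2\lesssim\frac{\lambda_N^2}N\sum_{\nu_l\le1}2^{l(d+2)}\lesssim\lambda_N^2\delta_N^2 .$$

**(iv) High levels.** For $\nu_l>1$ we claim that
$$s_i^2\lesssim\sigma_l^2(1+G_i^2/I_i)+e^{-n}t_l^2. \tag{6.14}$$
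If $\sigma_l|G_i|>1/2$, this follows from $s_i^2\le2/I_i$.

Otherwise put $y=\hat Q|\theta_i/\sigma_l|^p$. Then
$$y=\operatorname{Cov}_{\hat Q}(\theta_i,V_i'(\theta_i))+\bar\theta_iG_i\le2+\tfrac12y^{1/p}.$$
So $y\le4$ and $\hat Q|\theta_i|\le4\sigma_l$. For a log-concave law on the line, the second moment is at most a universal constant times the square of the first absolute moment [5]. This proves (6.14) for $\mathcal Q_E$.

For $\mathcal Q_{MF}$, (6.9) and (6.12) give $|W_i''+I_i|\lesssim\Lambda^{-1}t_l^{-2}$ on the interval $|t-\theta_{0,i}|\le Mt_l$. Thus $W_i$ is within $O(\Lambda^{-1})$ of a concave quadratic there. By (6.5), the marginal conditioned on this interval is within a factor $2$ of a log-concave law, so the same moment comparison applies to it. The complement of the interval has mass $O(e^{-n})$ and contributes $O(e^{-n}t_l^2)$ to $\hat Q\theta_i^2$, by Proposition 6.4(b) and $|\theta_{0,i}|\lesssim t_l$. This proves (6.14).

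Now insert (6.10) into (6.11). Lemma 6.2, the bound $I_i\gtrsim N2^{-4l}$ and (6.7) yield
$$\sum_r\frac{G_{lr}^2}{I_{lr}}\lesssim\sum_r\frac{S(\psi_{lr})^2}{I_{lr}}+n+2^{ld}\nu_l^{2d+8}.$$
Each $S(\psi_i)^2/I_i$ has $P_0$-mean one. Also $2^{ld}\sigma_l^2=\delta_N^2\nu_l^{d-2a}$ and $2a>3d+8$. So the sum of (6.14) over all high levels is $O_{P_0}(\delta_N^2)$.

Steps (iii) and (iv) bound $\hat Q\|\theta-\bar\theta\|^2=\sum_is_i^2$. Chebyshev's inequality then bounds the radius. ∎

### 6.4. Size of the true posterior

For $1\le q\le2$ put $R_q=\Lambda^{1-(q+2)/(q(2\alpha+d+3)-2d+2)}$. Then $R_q\to\infty$ and $R_q\le\Lambda$. Comparing exponents with (1.1) shows that
$$N\omega_{N,q}^2=R_q^{d+3},\qquad n(R_q^\alpha\omega_{N,q})^q=R_q^{d-1}. \tag{6.15}$$
For $R\le\Lambda$, (6.1) and interpolation give $|h|_\Lambda\lesssim\|h\|$ on $E_R$.

*Proof of Theorem 3.3(i).* Let $R=R_p$, $\omega=\omega_{N,p}$ and $m=\dim E_R$. By Proposition 6.4(a) it suffices to consider $U\subset B$.

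Take $h\in E_R$ with $\|h\|\le\epsilon\omega$, where $\epsilon\le1$. Then $\|h\|_{C^1}\lesssim\zeta$. For $\theta\in B$ and $|t|\le1$, (6.2), (6.9) and (6.15) give
$$|\partial_h^2\ell_N(\theta+th)|+V(h)\lesssim NR^{-4}\epsilon^2\omega^2+n(\epsilon R^\alpha\omega)^p\lesssim\epsilon m .$$
Since $h$ has finitely many nonzero coefficients, a change of variables gives $\Pi_D(U\pm h)=\int_Ue^{\Delta_\pm}d\Pi_D$, where
$$\Delta_\pm=\ell_N(\theta\pm h)-\ell_N(\theta)-\sum_i[V_i(\theta_i\pm h_i)-V_i(\theta_i)].$$
By (6.3) and Taylor's formula, $\Delta_++\Delta_-\ge-2C\epsilon m$. Convexity of the exponential gives
$$\Pi_D(U+h)+\Pi_D(U-h)\ge2e^{-C\epsilon m}\Pi_D(U).$$

The ball of radius $\epsilon\omega$ in $E_R$ contains $2^m$ points at mutual distance at least $\epsilon\omega/2$. If $\operatorname{diam}U<\epsilon\omega/2$, the corresponding sets $U+h$ are disjoint, and so are the sets $U-h$. Summing over these points gives $\Pi_D(U)\le2^{-m}e^{C\epsilon m}$. This tends to zero for small fixed $\epsilon$. ∎

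*Proof of Theorem 3.3(ii).* Only the upper bound remains.

**(i) Reduction to a trace.** Since $b/\beta\le7/6$, interpolation between $L^2$ and $H^\beta$ gives $\|w\|_{H^{d+2}}\lesssim\Lambda^{-b+7(d+2)/6}$ on $B$. By (6.8), uniformly on $B$,
$$\ell_N(\theta)-S(w)+\tfrac N2\|Aw\|^2=O\big(\Lambda^{4d+8-\alpha}+\Lambda^{23d/6+20/3-\alpha}\log N\big)=o(1).$$
Hence $\Pi_D(\cdot\,|B)\le2\Gamma(\cdot\,|B)$, where $\Gamma$ is a Gaussian measure whose precision operator $\mathcal H$ has the quadratic form $N\|Ah\|^2+\sum_ih_i^2/\sigma_l^2$.

As $B$ is convex, $t\mapsto\Gamma(B\,|\,\theta_i=t)$ is log-concave. Multiplying a Gaussian density by a log-concave function and normalizing does not increase its variance [6]. So the total variance of $\Gamma(\cdot\,|B)$ is at most $\operatorname{tr}\mathcal H^{-1}$. It suffices to prove $\operatorname{tr}\mathcal H^{-1}\lesssim\omega_{N,2}^2$.

**(ii) Low eigenvectors.** Let $\mathcal W_R$ be the span of the eigenvectors of $\mathcal H$ with eigenvalue at most $nR^{2\alpha}$. Put $k=R^{\alpha+2}\varepsilon_N=(R/R_2)^{\alpha+2}$. For $h\in\mathcal W_R$,
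$$\|h\|_{H^2}\lesssim R^2\|h\|,\qquad\|Th\|_{H^{-2}}\lesssim\|Ah\|\le kR^{-2}\|h\| .$$
By Lemma 6.1(c), $\mathcal W_R=\{0\}$ unless $k\gtrsim1$, that is, unless $R\gtrsim R_2$.

In that case let $h'$ be the mollification of $h$ at scale $c/R$, with $c$ so small that $\|h'\|\simeq\|h\|$. By Friedrichs' lemma, the commutator of $T$ with the mollifier is uniformly bounded on $L^2$. Therefore
$$\|\nabla h'\|\lesssim R\|h'\|,\qquad\|v\cdot\nabla h'\|\lesssim k\|h'\| .$$

**(iii) Counting.** For large $N$, all these $h'$ are supported in a fixed compact neighbourhood of $K'$ where $v$ vanishes only at the stagnation points. We cover this neighbourhood by cells.

- Outside fixed small balls around the stagnation points, use finitely many flow boxes of $v$. Cut each into cells of length $\simeq\epsilon/k$ along the flow and width $\simeq\epsilon/R$ across it.
- Near a stagnation point $x_*$, dilate each shell $|x-x_*|\simeq2^{-j}\ge\epsilon/R$ to unit size and do the same, with width $\simeq2^j\epsilon/R$. The fields $2^jv(x_*+2^{-j}\cdot)$ converge in $C^2$ to a linear field with no zero on the unit shell, so the flow boxes obey uniform bounds. The $j$-th shell needs $O_\epsilon(k(2^{-j}R)^{d-1})$ cells.
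- The remaining ball of radius $\simeq\epsilon/R$ around $x_*$ is one more cell.

There are $O_\epsilon(kR^{d-1})$ cells, with overlap bounded independently of $\epsilon$. If $h'$ has mean zero on every cell, in the coordinates of that cell, then Poincaré's inequality gives
$$\|h'\|^2\lesssim\epsilon^2\big(k^{-2}\|v\cdot\nabla h'\|^2+R^{-2}\|\nabla h'\|^2\big)\lesssim\epsilon^2\|h'\|^2 .$$
For small fixed $\epsilon$ this forces $h=0$. Hence $\dim\mathcal W_R\lesssim kR^{d-1}$.

Sum over dyadic $R\gtrsim R_2$. Since $\alpha>d+1$, (6.15) gives
$$\operatorname{tr}\mathcal H^{-1}\lesssim\sum_R\frac{(R/R_2)^{\alpha+2}R^{d-1}}{nR^{2\alpha}}\lesssim\frac{R_2^{d-1-2\alpha}}n=\omega_{N,2}^2 .\qquad∎$$

### 6.5. Failure of coverage

*Proof of Theorem 4.1.* Let $R=\epsilon R_1$ for a small constant $\epsilon$, and let $m=\dim E_R$. We show that the prior is too weak to balance the noise in the directions $E_R$.

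**(i) The prior term.** For $h\in E_R$, let $J(t)$ be the divergence $D(\cdot\|\Pi)$ of the translate of $\hat Q$ by $th$. Then
$$J(t)=J(0)+\sum_i\hat Q[V_i(\theta_i+th_i)-V_i(\theta_i)].$$
The function $J$ is convex and nonnegative, and $J'(0)=\hat Q\partial_h\ell_N$ by (6.11). By (6.3), $J(t)+J(-t)\le2J(0)+2V(th)$. So for $t>0$,
$$J'(0)\le\frac{J(t)-J(0)}t\le\frac{J(0)+2V(th)}t .$$
Take $t=(R^\alpha\|h\|)^{-1}$. Proposition 6.4(c) and (6.2) give
$$\hat Q\partial_h\ell_N\lesssim nR^\alpha\|h\|\qquad\text{for all }h\in E_R. \tag{6.16}$$

**(ii) The noise term.** Choose $h^1,\dots,h^m\in E_R$ such that the $Ah^k$ are orthonormal. Then $\|Ah^k\|_\infty\lesssim\|h^k\|_{C^1}\lesssim\Lambda^{3+d/2}$. Their empirical Gram matrix $\hat\Gamma$ at the design points therefore satisfies
$$P_0\|\hat\Gamma-\mathrm{Id}\|_{HS}^2\lesssim m^2\Lambda^{d+6}/N\to0 .$$
Given the design, $(S(h^k))_{k\le m}$ is centred Gaussian with covariance $N\hat\Gamma$. So w.h.p. its Euclidean norm is at least $\sqrt{Nm}/2$. On this event there is $h\in E_R$ with
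$$\|Ah\|=1,\qquad\|h\|\lesssim R^2,\qquad S(h)\ge\tfrac12\sqrt{Nm}.$$

**(iii) Comparison.** For this $h$, (6.10), (6.16) and (6.1) give
$$\sqrt NR^{(d-1)/2}\lesssim nR^{\alpha+2}+NR^{-2}\|\bar w\|+\sqrt N\Lambda^{-d},$$
with a constant independent of $\epsilon$. By (6.15), the first term on the right is $\epsilon^{\alpha+(5-d)/2}$ times the left side. The last term is negligible. For small fixed $\epsilon$ we conclude that
$$\|\bar w\|\gtrsim R^{(d+3)/2}/\sqrt N=\epsilon^{(d+3)/2}\omega_{N,1}.\qquad∎$$

*Proof of Corollary 4.2.* By Theorem 3.2 and Chebyshev's inequality, $C_N$ contains a point at distance $O_{P_0}(\lambda_N\delta_N)$ from $\bar\theta$. So all of $C_N$ lies within $o_{P_0}(\omega_{N,1})$ of $\bar\theta$, and Theorem 4.1 gives the first limit. The second follows from Theorem 3.3(i), because $e_1\le e_p$. The inflated ball satisfies the hypotheses with any exponent in $(e,e_1)$. ∎

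## 7. Proofs of the concentration of the posteriors

*Proof of Proposition 6.4.*

**(i) The variational objective.** We adapt the trial measure of [23] by using level-dependent scales. Let $Q_N\in\mathcal Q_E$ have locations $\theta_{0,i}$ and scales $\tau_l=\sigma_*\min\{\nu_l,\nu_l^{-a}\}\le\sigma_l$. By (6.3) and symmetry,
$$D(Q_N\|\Pi)\le\sum_l|\mathcal R_l|\log\frac{\sigma_l}{\tau_l}+V(\theta_0)\lesssim n\sum_{\nu_l\le1}\nu_l^d\log\frac1{\nu_l}+n\lesssim n .$$
Each moment of $\|\theta\|_{C^1}$ under $Q_N$ is bounded. Lemma 6.1(b), with the Cauchy–Schwarz and Minkowski inequalities, gives
$$Q_N\|u_\theta-u_0\|^2\lesssim\sum_l2^{l(d-2)}\tau_l^2\lesssim\varepsilon_N^2 .$$
As the $u_\theta$ are uniformly bounded, $Q_N\ell_N$ has mean and variance $O(n)$. So w.h.p.
$$-\log Z\le\mathcal F(\hat Q)\le\mathcal F(Q_N)\le Cn .$$
Since $P_0Z=1$, also $Z\le e^n$ w.h.p. Therefore, w.h.p.,
$$Z\ge e^{-Cn},\qquad\mathcal F(\hat Q)\le Cn,\qquad D(\hat Q\|\Pi_D)\le Cn. \tag{7.1}$$

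**(ii) Regularity.** Since $a-b\ge1/2$, a union bound gives, for $z\ge1$,
$$\Pi(\|\theta\|_\circ>z)\lesssim\sum_l2^{ld}\exp(-cnz2^{l/2})\lesssim e^{-c'nz}.$$
Using $P_0e^{\ell_N}=1$, Markov's inequality and (7.1), we get, w.h.p.,
$$\Pi_De^{cn\|\theta\|_\circ}\le e^{Cn}. \tag{7.2}$$

**(iii) Prediction.** We claim that for each fixed $M'$, w.h.p.,
$$\Pi_D\big[e^{cN\|u_\theta-u_0\|^2}\mathbf 1\{\|\theta\|_{C^1}\le M'\}\big]\le e^{C_{M'}n}. \tag{7.3}$$
Partition the $i$-th coordinate axis into intervals of length $\eta_l=\sigma_*\min\{\nu_l,\nu_l^{-d}\}$, one of them centred at zero. By Borel–Cantelli, $\Pi$ is carried by the countably many product cells $U$ with finitely many non-central sides. Each cell has squared $H^{-1}$-diameter $\lesssim\sum_l2^{l(d-2)}\eta_l^2\lesssim\varepsilon_N^2$.

On one axis, the square roots of the prior masses of the intervals sum to at most $1+C\sigma_l/\eta_l$. Since $a>2d$,
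$$\log\sum_U\Pi(U)^{1/2}\lesssim n\sum_{\nu_l\le1}\nu_l^d\log(1+C\nu_l^{-a-1})+n\sum_{\nu_l>1}\nu_l^{2d-a}\lesssim n .$$

Let $d_H(\theta,\theta')$ be the Hellinger distance between the laws of one observation, normalized so that $1-d_H^2$ is their affinity. As the $u_\theta$ are uniformly bounded, $d_H(\theta,\theta')\simeq\|u_\theta-u_{\theta'}\|$ [23, Proposition 6.1]. By Lemma 6.1(b), each nonempty set $U'=U\cap\{\|\theta\|_{C^1}\le M'\}$ lies in a Hellinger ball of densities of radius $C_{M'}\varepsilon_N$. Let $r_U$ be the distance from that ball to the true density.

Hellinger balls are convex. The affinity bound for mixtures of products from a convex set ([11, Chapter 16]; see also [19]) states that
$$P_0\Big(\int_{U'}e^{\ell_N}d\Pi\Big)^{1/2}\le\Pi(U')^{1/2}e^{-Nr_U^2}.$$
By Markov's inequality, w.h.p.,
$$\sum_Ue^{2Nr_U^2}\int_{U'}e^{\ell_N}d\Pi\le\Big[\sum_Ue^{Nr_U^2}\Big(\int_{U'}e^{\ell_N}d\Pi\Big)^{1/2}\Big]^2\le e^{Cn}.$$
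On $U'$ we have $Nd_H(\theta,\theta_0)^2\le2Nr_U^2+C_{M'}n$. Together with (7.1), this proves (7.3).

**(iv) Proof of (a).** Fix any $C_0\ge1$. By (7.2) and (7.3), outside a set of posterior mass $e^{-C_0n}$ both $\|\theta\|_\circ$ and $\|u_\theta-u_0\|/\varepsilon_N$ are bounded by constants. Moreover
$$\frac{(\alpha+1)\beta}{\beta+2}=\alpha-1-\frac{2d}{\alpha-d+1}\ge b .$$
So Lemma 6.1(c) gives $\Pi_D(B^c)\le e^{-C_0n}$ for some $M=M(C_0)$. We choose $C_0$ large compared with the constants in (7.1) and (7.2).

**(v) Proof of (b).** By (6.4) and (7.1), $\hat Q(B)\ge3/4$. So each interval $|t-\theta_{0,i}|\le Mt_l$ has marginal mass at least $3/4$. For $\mathcal Q_E$, this places the location in the interval and bounds the scale by $Ct_l$, which proves (b).

For $\mathcal Q_{MF}$, let $Q'$ be $\hat Q$ conditioned on an event $\{\theta_i\in U\}$ of positive mass. By (6.5),
$$-\log\Pi_D(\theta_i\in U)\le D(Q'\|\Pi_D)=D(\hat Q\|\Pi_D)-\log\hat Q(\theta_i\in U).$$
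Thus each marginal of $\hat Q$ is at most $e^{Cn}$ times the corresponding marginal of $\Pi_D$. Cauchy–Schwarz and (7.2) give
$$\hat Q\big[|w_i|^k\mathbf 1\{|w_i|>Mt_l\}\big]\le e^{Cn}2^{-lbk}\big(\Pi_D\|w\|_\circ^{2k}\big)^{1/2}e^{-C_0n/2}\le C_ke^{-n}t_l^k,$$
where we used $2^{-lb}\lesssim\Lambda^bt_l$. This proves (b), and hence (6.6).

**(vi) Proof of (c).** By (6.6), $\hat Q(\|w\|_{C^1}>1)\lesssim1/N$. Apply (6.4) to (7.3) with $M'=\|\theta_0\|_{C^1}+1$, and use the uniform bound on $u_\theta$ on the complement. This gives $N\hat Q\|u_\theta-u_0\|^2\lesssim n$.

Finally, for a constant $C_1$,
$$P_0e^{2\ell_N(\theta)}=\Big(\int_{\mathcal X}e^{(u_\theta-u_0)^2}\Big)^N\le e^{C_1N\|u_\theta-u_0\|^2}.$$
Markov's inequality and (7.1) give $\Pi_De^{\ell_N-C_1N\|u_\theta-u_0\|^2}\le e^{Cn}$ w.h.p. By (6.4), $\hat Q\ell_N\le Cn$. Therefore $D(\hat Q\|\Pi)=\mathcal F(\hat Q)+\hat Q\ell_N\lesssim n$. ∎
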